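# OPTIMAL ORDERS OF CONVERGENCE FOR DERIVATIVE-FREE LEAST SQUARES WITH A COMMON NOISE FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-residual least-squares problems with twice continuously differentiable residuals and a local error bound, when each evaluation of the residual vector is multiplied by an unknown scalar in $[1-\epsilon,1+\epsilon]$, where $0<\epsilon<1$. A method evaluates $N$ points per iteration, chosen together, and may use all earlier data. Let $r\ge2$ be the rank of the Jacobian at the solution. Without noise, $r+1$ points give local R-quadratic convergence. We prove that with noise this rate is attainable if and only if $N\ge r+3$. With $r+1$ or $r+2$ points no method, even a randomized one, can guarantee an order above $\sqrt3$, however small $\epsilon$ is. We give an algorithm that attains $\sqrt3$ with $r+1$ points when $r\ge7$, and with $r+2$ points when $r\ge5$.

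**Key words.** Derivative-free optimization, least squares, multiplicative noise, local error bound, order of convergence, lower bounds

**AMS subject classifications.** 65K05, 65H10, 90C56

## 1. Introduction.

We study the local solution, without derivatives, of

$$\min\ \Phi(x)=\tfrac12\|F(x)\|^2,\qquad F=(f_1,\dots,f_m)^\top:\mathbb R^n\to\mathbb R^m,\tag{1.1}$$

when an evaluation at $x$ returns

$$\hat F(x)=s(x)F(x),\qquad |s(x)-1|\le\epsilon<1.\tag{1.2}$$

The scalar $s(x)$ is unknown and need not depend continuously on $x$.

Zhang, Conn and Scheinberg [15] introduced the algorithm DFLS, which interpolates all residuals on one sample set of at least $n+1$ points. For exact data they proved quadratic convergence on zero-residual problems under a local error bound; see also [14]. In Section 5.2 of [15] they rewrite the noisy benchmark of Moré and Wild [12] in least-squares form, and the result has the form (1.2). The factor in that benchmark is a particular Lipschitz function that imitates noise. We ask how much of the quadratic convergence can be kept when the factor is arbitrary or random, and how many sample points this takes.

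Three lines of earlier work bear on this question. The first concerns inaccurate function values. The theory of inexact Newton and quasi-Newton methods gives linear convergence under a sufficiently small fixed relative error [8, 9]. Derivative-free Gauss–Newton solvers [6] have been adapted to noise by averaging, regression and restarts [5]. The second line concerns optimal orders for exact data. It includes the perturbation argument of Brent, Winograd and Wolfe [2] and the recent proof of the Kung–Traub conjecture [7]. The third is camera calibration, where an affine map is recovered from the directions of its values. Eliminating the unknown factors through a homogeneous linear system is standard there [11], and the ambiguous configurations include twisted cubics [3]. Behind this lies the classical theorem that $r+3$ general points of projective $r$-space lie on a rational normal curve [10]. We use both these geometric ideas and the idea of successive perturbations near a zero. To our knowledge, the optimal order under (1.2) has not been studied for systems.

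By a *method with $N$ evaluations per iteration* we mean the following. It starts from $x_0$. At iteration $k\ge1$ it chooses a set $Y_k$ of at most $N$ points, receives their values (1.2), and reports a point $x_k$, which it need not evaluate. Its choices may be any measurable functions of all data received so far and of a random seed. The points of $Y_k$ are chosen together, so a step that evaluates one point before choosing the next counts as more than one iteration. The *order* of a convergent run is

$$\liminf_{k\to\infty}\big(\ln(1/\operatorname{dist}(x_k,X^*))\big)^{1/k},\qquad X^*=\{x:F(x)=0\}.$$

Suppose that $F$ is twice continuously differentiable, satisfies a local error bound, and has a Jacobian of rank $r\ge2$ at a zero. For every $\epsilon\in(0,1)$, the best order that can be guaranteed locally is as follows.

| Evaluations per iteration | Exact data | Data (1.2) |
|---|---|---|
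| $N=r+1$ | $2$ | at most $\sqrt3$, with equality if $r\ge7$ |
| $N=r+2$ | $2$ | at most $\sqrt3$, with equality if $r\ge5$ |
| $N\ge r+3$ | $2$ | $2$ |

Thus the noise costs exactly two additional points if order two is to be kept. In particular, the budget of $2n+1$ points used in [15] suffices. Our algorithms work for every $s$ satisfying (1.2). The bound $\sqrt3$ already holds when the factors are independent and uniformly distributed.

Section 2 gives the algorithms and two preliminary lemmas, and Section 3 proves their local convergence. The lower bounds are established in Section 4. Section 5 shows that neither $r\ge2$ nor the zero residual can be dispensed with. Section 6 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\mathcal B(z,\Delta)$ is a closed ball. The coordinate vectors are $e_1,e_2,\dots$. The positive constants $c,C$ may change from line to line, and $a\asymp1$ means $c\le a\le C$. In Sections 2 and 3 all constants, including those in $O(\cdot)$, depend only on $F$, $x^*$ and $\epsilon$. We fix a smooth function $\chi$ with values in $[0,1]$ such that $\chi(x)=1$ for $\|x\|\le1/2$ and $\chi(x)=0$ for $\|x\|\ge1$.

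## 2. The Algorithms.

We use the smoothness and error bound conditions of [15].

**Assumption 2.1.** *The map $F$ is twice continuously differentiable, $F(x^*)=0$, and for some $\alpha>0$,*
$$\|F(x)\|\ge\alpha\operatorname{dist}(x,X^*)$$
*for all $x$ near $x^*$. We write $r=\operatorname{rank}\nabla F(x^*)$.*

Both algorithms begin by reducing (1.1) to a square system. This takes $n+1$ evaluations once, and so does not affect the order.

If $\hat F(x_0)=0$, we stop. Otherwise put $\delta=\|\hat F(x_0)\|^{1/2}$, and let $\hat J$ have columns $\hat F(x_0+\delta e_i)/\delta$. Let $\hat r$ be the number of singular values of $\hat J$ exceeding $\sqrt\delta$, and let the rows of $P$ be the corresponding left singular vectors. Choose a matrix $Q$, made of $\hat r$ columns of the identity, that maximizes $|\det P\hat JQ|$. Define

$$G(u)=PF(x_0+Qu),\qquad \hat G(u)=P\hat F(x_0+Qu).\tag{2.1}$$

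Then $\hat G(u)$ is $G(u)$ multiplied by an unknown nonzero scalar. The constancy of the rank used in the next proof is due to Behling and Iusem [1]; we include the short argument.

**Lemma 2.1.** *Under Assumption 2.1, if $x_0\notin X^*$ is sufficiently close to $x^*$, then $\hat r=r$ and $G$ has a zero $u^*$ with*
$$\|u^*\|=O(\delta^2),\qquad\|\nabla G(u^*)^{-1}\|=O(1),\qquad x_0+Qu^*\in X^*.$$

*Proof.* Put $J^*=\nabla F(x^*)$. Consider any matrix $P'$ with orthonormal rows such that $\|P'v\|\ge c\|v\|$ on the range of $J^*$. We claim that, in a neighborhood of $x^*$ depending on $c$ but not on $P'$,

$$P'F(x)=0\quad\Longrightarrow\quad F(x)=0.\tag{2.2}$$

Indeed, let $\bar x$ be a nearest zero of $F$ to $x$, and put $d=\|x-\bar x\|$. As $x\to x^*$ we have $F(x)=J^*(x-\bar x)+o(d)$. If $P'F(x)=0$, then $J^*(x-\bar x)=o(d)$, and hence $F(x)=o(d)$. The error bound forces $d=0$.

Take the rows of $P'$ to be an orthonormal basis of the range of $J^*$. By (2.2), $X^*$ is a manifold of codimension $r$ near $x^*$. Since $\nabla F$ vanishes on its tangent spaces, $\nabla F$ has rank $r$ at all nearby zeros.

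Now let $\bar x$ be a nearest zero to $x_0$. Then $\|x_0-\bar x\|=O(\delta^2)$, so
$$\hat J=\nabla F(\bar x)\Sigma+O(\delta),$$
where $\Sigma$ is diagonal with entries in $[1-\epsilon,1+\epsilon]$. Thus $r$ singular values of $\hat J$ are at least $c$, and the others are $O(\delta)$. Hence $\hat r=r$, and the Cauchy–Binet formula gives $|\det P\hat JQ|\ge c$.

Because $Q$ selects columns and $\Sigma$ is diagonal, $P\nabla F(\bar x)Q$ has a bounded inverse. So does $P\nabla F(x)Q$ for all $x$ near $x^*$. As $G(0)=O(\delta^2)$, the Newton–Kantorovich theorem gives $u^*$ with the two stated bounds. Finally, $PJ^*Q$ has a bounded inverse, so $J^*Q$ and $J^*$ have the same range and (2.2) applies to $P$. □

Until the end of Section 3 we work with $G$, write $J=\nabla G(u^*)$, and report $x_0+Qu$ as the iterate corresponding to $u$. Note that $\nabla G$ is Lipschitz continuous on the unit ball, uniformly in $x_0$.

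We next construct a sample set on which the unknown factors can be recovered. For $d\ge2$, put $\omega=\exp(2\pi\sqrt{-1}/(d+3))$. In $\mathbb R^{d+3}$, take an orthonormal basis of the orthogonal complement of the three vectors
$$\mathbf 1=(1)_j,\qquad(\operatorname{Re}\omega^j)_j,\qquad(\operatorname{Im}\omega^j)_j .$$
Let $y_1,\dots,y_{d+3}\in\mathbb R^d$ be the rows of the matrix having this basis as its columns. Then

$$\sum_j y_j=0,\quad\sum_j\omega^jy_j=0,\quad\sum_jy_jy_j^\top=I,\quad\|y_j\|^2=\frac d{d+3}.\tag{2.3}$$

For $U\in\mathbb R^{r\times d}$ with orthonormal columns, the procedure $\mathrm{Fit}(u,U,\Delta)$ evaluates $\hat G(u+\Delta Uy_j)$ and normalizes these values to unit vectors $g_j$. It finds a real unit vector $t$ minimizing $\|\sum_jt_j\omega^jg_j\|$, which is a singular vector computation. It returns

$$B=\sum_jt_jg_jy_j^\top,\qquad b=\frac{\Delta}{d+3}\sum_jt_jg_j .$$

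**Lemma 2.2.** *There is $\kappa_0>0$ such that, if $\Delta\le\kappa_0$ and $\|u-u^*\|\le\kappa_0\Delta$, then $\mathrm{Fit}(u,U,\Delta)$ is well defined and, for some scalar $\lambda$ with $|\lambda|\asymp1$,*
$$B=\lambda JU+O(\Delta),\qquad b=\lambda J(u-u^*)+O(\Delta^2).$$

*Proof.* For real $a$, put $K_0a=\sum_ja_j\omega^jy_j$. If $K_0a=0$, then $(a_j\omega^j)_j$ is a complex combination of $\mathbf 1$, $(\omega^j)_j$ and $(\omega^{-j})_j$. Thus $a$ contains only the Fourier frequencies $0,-1,-2$. Being real, it also contains only the frequencies $0,1,2$. Since $d+3\ge5$, the vector $a$ is constant. Therefore $\|K_0a\|\ge c\|a\|$ for $a\perp\mathbf1$.

Put
$$v_j=G(u+\Delta Uy_j)/\Delta=JUy_j+J(u-u^*)/\Delta+O(\Delta),$$
and let $Ka=\sum_ja_j\omega^jv_j$. For small $\kappa_0$ we have $\|v_j\|\asymp1$. Moreover, $K=JUK_0+O(\kappa_0)$, so $\|Ka\|\ge c\|a\|$ for $a\perp\mathbf1$. By (2.3) and $\sum_j\omega^j=0$, we have $K\mathbf1=O(\Delta)$.

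Define $a$ by $t_jg_j=a_jv_j$, so that $\|a\|\asymp1$. One competitor in the minimization corresponds to a constant $a$. Hence the minimizer satisfies $Ka=O(\Delta)$. Writing $a=\lambda\mathbf1+a'$ with $a'\perp\mathbf1$, we obtain $a'=O(\Delta)$ and then $|\lambda|\asymp1$. Thus $t_jg_j=\lambda v_j+O(\Delta)$, and (2.3) gives both estimates. □

The common factor $\lambda$ does not affect a Newton step. This leads to the first algorithm.

**Algorithm A** (for $r\ge2$ and $N\ge r+3$)

- **Step 0 (Initialization).** Construct (2.1). Set $u=0$ and $\Delta=\delta$.
- **Step 1 (Sampling).** Compute $(B,b)=\mathrm{Fit}(u,I,\Delta)$.
- **Step 2 (Update).** Replace $u$ by $u-B^{-1}b$ and $\Delta$ by $\Delta^2\ln(1/\Delta)$. Go to Step 1.

Now let $N=r+3-\nu$, where $\nu\in\{1,2\}$ and $r\ge2\nu+3$. We can afford Fit only on an affine subspace of codimension $\nu$. We shall use a separate iteration to find such a subspace very close to $u^*$, and to measure the Jacobian across it.

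Split the coordinates so that
$$\mathbb R^r=\operatorname{span}(e_1)\oplus E_1\oplus E_2,\qquad\dim E_i\ge\nu+1.$$
The procedure $\mathrm{Probe}(u,\Delta)$ evaluates $\hat G$ at
$$p_1=u+\Delta(e_2+e_1),\qquad p_2=u+\Delta(e_2-e_1),$$
and at $p_i+\Delta^2e$ for every coordinate vector $e\in E_i$, $i=1,2$. These are $r+1$ points. It forms $g_i=\hat G(p_i)/\|\hat G(p_i)\|$, the projectors $\Pi_i=I-g_ig_i^\top$, and the linear maps $D_i:E_i\to\mathbb R^r$ given by

$$D_ie=\frac{\Pi_i\hat G(p_i+\Delta^2e)}{\Delta\, g_i^\top\hat G(p_i+\Delta^2e)} .$$

The noise factors cancel in this quotient. Using the latest probe, the procedure $\mathrm{Complete}(U,B)$ solves two linear least-squares problems:

$$(\hat\mu_1,\hat\mu_2)\ \text{ minimizes }\ \|\hat\mu_1g_1-\hat\mu_2g_2-2BU^\top e_1\|,$$
$$M\ \text{ minimizes }\ \sum_{i=1}^2\big\|\Pi_iM|_{E_i}-\hat\mu_iD_i\big\|_F^2\quad\text{subject to }MU=B.$$

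**Algorithm B** (for $N=r+3-\nu$ and $r\ge2\nu+3$)

- **Step 0 (Initialization).** Perform Steps 0–2 of Algorithm A once, spreading the $r+3$ evaluations of Step 1 over two iterations. Keep $B$ and set $U=I$.
- **Step 1 (First sample set).** Perform $\mathrm{Probe}(u,\Delta)$.
- **Step 2 (Choice of subspace).** Choose a unit vector $(v_1,v_2)\in E_1\oplus E_2$ with $D_1v_1+D_2v_2\in\operatorname{span}(g_1,g_2)$. Choose orthonormal vectors $a_{i1},\dots,a_{i\nu}\in E_i$ orthogonal to $v_i$. Let $S'$ be the orthogonal complement of the vectors $a_{1l}+a_{2l}$, $1\le l\le\nu$, and let $U'$ be an orthonormal basis of $S'$.
- **Step 3 (First iterate).** Obtain $\hat\mu_1$ and $M$ from $\mathrm{Complete}(U,B)$. Let $\bar u$ be the orthogonal projection of $p_1-\Delta\hat\mu_1M^{-1}g_1$ onto $p_1+S'$.
- **Step 4 (Second sample set).** Put $\ell=\ln(1/\Delta)$ and compute $(B',b)=\mathrm{Fit}(\bar u,U',\Delta^{3/2}\ell)$.
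- **Step 5 (Second iterate).** Obtain $M'$ from $\mathrm{Complete}(U',B')$. Replace $(u,U,B,\Delta)$ by $(\bar u-M'^{-1}b,\ U',\ B',\ \Delta^3\ell^3)$. Go to Step 1.

Each cycle consists of two iterations, with $r+1$ and $N$ evaluations. The logarithms make it unnecessary to know any constants of the problem. After the reduction, both algorithms use only the lines spanned by the residual vectors.

## 3. Local Convergence.

In the next two lemmas, $\Delta$ is sufficiently small and $\|u-u^*\|\le\kappa_0\Delta$, where we may assume $\kappa_0\le1/2$. Put $w=e_2+(u-u^*)/\Delta$, and define $\mu_i$ by $G(p_i)=\Delta\mu_ig_i$. Taylor expansion gives

$$\mu_1g_1=J(w+e_1)+O(\Delta),\qquad\mu_2g_2=J(w-e_1)+O(\Delta).\tag{3.1}$$

Hence $|\mu_i|\asymp1$, and the smaller singular value of the matrix $(g_1,g_2)$ is at least $c$. Also,
$$G(p_i+\Delta^2e)=\Delta\mu_ig_i+\Delta^2Je+O(\Delta^3),$$
which implies

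$$\mu_iD_i=\Pi_iJ|_{E_i}+O(\Delta).\tag{3.2}$$

Call a subspace $S$ *admissible* if $e_1\in S$ and, for each $i\in\{1,2\}$ and $x\in\mathbb R^r$, there is $x_i\in E_i$ with $x-x_i\in S$ and $\|x_i\|\le2\|x\|$. The whole space is admissible.

**Lemma 3.1.** *Step 2 is well defined, $S'$ is admissible, and $\operatorname{dist}(u^*,p_1+S')=O(\Delta^2)$.*

*Proof.* The vector $(v_1,v_2)$ exists because it is subject to $r-2$ linear conditions in dimension $r-1$. By (3.2), $J(v_1/\mu_1+v_2/\mu_2)$ is within $O(\Delta)$ of a combination of $g_1,g_2$ with bounded coefficients. By (3.1), there are scalars $\xi,\xi'$ such that
$$v_1/\mu_1+v_2/\mu_2=\xi w+\xi'e_1+O(\Delta).$$
Let $w_i$ be the component of $w$ in $E_i$. Then $v_i/\mu_i=\xi w_i+O(\Delta)$. Since $(v_1,v_2)$ has norm one, $|\xi|\ge c$. Consequently $a_{il}^\top w=O(\Delta)$. As $p_1-u^*=\Delta(w+e_1)$, the distance estimate follows.

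Clearly $e_1\in S'$. The vectors
$$x_i=\sum_l\big((a_{1l}+a_{2l})^\top x\big)a_{il}$$
satisfy $x-x_i\in S'$ and $\|x_i\|\le\sqrt2\|x\|$. □

**Lemma 3.2.** *Suppose that the range of $U$ is admissible and $B=\lambda JU+O(\beta)$, where $|\lambda|\asymp1$ and $\Delta\le\beta\le1$. Then $\mathrm{Complete}(U,B)$ returns*
$$\hat\mu_i=\lambda\mu_i+O(\beta),\qquad M=\lambda J+O(\beta).$$

*Proof.* Since $UU^\top e_1=e_1$, (3.1) gives
$$2BU^\top e_1=\lambda\mu_1g_1-\lambda\mu_2g_2+O(\beta).$$
The estimate for $\hat\mu_i$ follows from the uniform independence of $g_1,g_2$.

The matrix $M_0=\lambda J+(B-\lambda JU)U^\top$ is feasible, and by (3.2) its objective value is $O(\beta^2)$. Thus $Z=M-M_0$ satisfies $ZU=0$ and $\Pi_iZ|_{E_i}=O(\beta)$. Admissibility gives $\Pi_iZ=O(\beta)$ on the whole space. Finally, $\|y\|\le C(\|\Pi_1y\|+\|\Pi_2y\|)$ for all $y$, so $Z=O(\beta)$. □

We can now prove the convergence theorem.

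**Theorem 3.3.** *Let Assumption 2.1 hold with $r\ge2$. If $N\ge r+3$, use Algorithm A and put $\vartheta=2$. If $N=r+2$ and $r\ge5$, or $N=r+1$ and $r\ge7$, use Algorithm B and put $\vartheta=\sqrt3$.*

*There is a neighborhood of $x^*$ such that, for every $x_0$ in it and every $s$ satisfying (1.2), either $x_0\in X^*$ or there are $\hat x\in X^*$ and $\gamma>0$ with*
$$\|x_k-\hat x\|\le\exp(-\gamma\vartheta^k)\qquad\text{for all large }k.$$

*Proof.* Take $\hat x=x_0+Qu^*$. By Lemma 2.1, initially $\|u-u^*\|\le\kappa_0\Delta$, and $\Delta$ is as small as we please. By Lemma 2.2, a step of Algorithm A leaves an error $O(\Delta^2)$. This is at most $\kappa_0\Delta^2\ln(1/\Delta)$, so the inequality $\|u-u^*\|\le\kappa_0\Delta$ persists.

For Algorithm B we show by induction that, on entering Step 1, the range of $U$ is admissible and

$$\|u-u^*\|\le\kappa_0\Delta,\qquad B=\lambda JU+O(\Delta^{1/2}),\qquad|\lambda|\asymp1,\tag{3.3}$$

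with the constants of Lemma 2.2. This holds after Step 0.

Lemma 3.2 with $\beta=\Delta^{1/2}$, together with (3.1), gives
$$p_1-\Delta\hat\mu_1M^{-1}g_1=u^*+O(\Delta^{3/2}).$$
By Lemma 3.1, projection onto $p_1+S'$ yields

$$\bar u-u^*=U'y+O(\Delta^2),\qquad\|y\|=O(\Delta^{3/2}).\tag{3.4}$$

Since $\ell$ is large, Lemma 2.2 applies in Step 4. For some $|\lambda'|\asymp1$,
$$B'=\lambda'JU'+O(\Delta^{3/2}\ell),\qquad b=\lambda'J(\bar u-u^*)+O(\Delta^3\ell^2).$$
Lemma 3.2 with $\beta=\Delta$ now gives $M'=\lambda'J+O(\Delta)$. Using $M'U'=B'$ and (3.4), the new iterate $u^+$ satisfies

$$\begin{aligned}M'(u^+-u^*)&=(M'-\lambda'J)(\bar u-u^*)+O(\Delta^3\ell^2)\\&=(B'-\lambda'JU')y+O(\Delta\cdot\Delta^2)+O(\Delta^3\ell^2)=O(\Delta^3\ell^2).\end{aligned}$$

Hence $\|u^+-u^*\|\le\kappa_0\Delta^3\ell^3$. Also $\Delta^{3/2}\ell\le(\Delta^3\ell^3)^{1/2}$, so (3.3) is restored.

It remains to estimate the radii. In successive cycles, $\ell_j=\ln(1/\Delta_j)$ satisfies
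$$p\ell_j-3\ln\ell_j\le\ell_{j+1}\le p\ell_j,$$
with $p=2$ for Algorithm A and $p=3$ for Algorithm B. For large $\ell_0$, it follows that
$$p^{-j}\ell_j\ge\ell_0-3\sum_{i\ge0}p^{-i-1}\ln(p^i\ell_0)\ge\ell_0/2.$$
A cycle is one iteration of Algorithm A or two of Algorithm B, which proves the theorem. □

With exact data, Fit can be replaced in Algorithm A by forward differences at $r+1$ points. This is the classical discretized Newton method [13], and the same argument gives order two.

## 4. Lower Bounds.

The origin of the order $\sqrt3$ is as follows. If all samples so far are at distance at least $\rho$ from the zero, its position is uncertain by about $\rho^2$ and its Jacobian by about $\rho$. We shall show that $r+2$ further noisy values cannot locate the zero much more accurately than the product $\rho^3$.

For points in general position, the ambiguity responsible for this is the rational normal curve mentioned in Section 1. A method may, however, use clustered or degenerate sample sets, and Algorithm B profits from both. We therefore need an estimate that is uniform over all configurations.

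**Lemma 4.1.** *There are $c,C>0$, depending only on $r$, with the following property. For any $p_1,\dots,p_{r+2}\in\mathbb R^r$, not necessarily distinct, there are polynomial maps $q:\mathbb R^r\to\mathbb R^r$ and $H:\mathbb R^r\to\mathbb R^{r\times r}$, of degree at most three and with coefficients bounded by $C$, such that $\max_{\|z\|\le1}\|q(z)\|\ge c$ and*

$$q(z)+H(z)(p_j-z)\in\operatorname{span}(p_j-z)\qquad\text{whenever }z\ne p_j.\tag{4.1}$$

*Proof.* Let $\mathcal T$ be the Euclidean space of symmetric bilinear maps $T:\mathbb R^{r+1}\times\mathbb R^{r+1}\to\mathbb R^{r+1}$. Let $\mathcal T_0$ consist of the maps
$$T(v,v')=\phi(v)v'+\phi(v')v,$$
where $\phi$ is a linear form. Write $\tilde x=(x,1)$ and $\pi_z(x,t)=x-tz$. Thus $\pi_z\tilde x=x-z$, and the kernel of $\pi_z$ is spanned by $\tilde z$. For $T\in\mathcal T$, define $q$ and $H$ by
$$\pi_zT(\tilde x,\tilde z)=q(z)+H(z)(x-z).$$
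They depend linearly on $T$ and have degree at most three.

Condition (4.1) says that certain $2\times2$ minors vanish for all $z$. It is therefore linear in $T$ and closed in $(T,p_1,\dots,p_{r+2})$. Every $T\in\mathcal T_0$ satisfies it.

Suppose first that any $r+1$ of the vectors $\tilde p_j$ are independent. Rescale $\tilde p_1,\dots,\tilde p_{r+1}$ to a basis $b_1,\dots,b_{r+1}$ whose sum is $\tilde p_{r+2}$. Let $T$ be coordinatewise multiplication in this basis. Then $T(\tilde p_j,\tilde z)$ is a multiple of $\tilde p_j$ for $j\le r+1$, and $T(\tilde p_{r+2},\tilde z)=\tilde z$. Hence (4.1) holds.

This $T$ is not in $\mathcal T_0$: the identity $T(b_1,b_2)=0$ would force $\phi(b_1)=0$, whereas $T(b_1,b_1)=b_1$. Projecting and normalizing, we obtain a unit vector $T\in\mathcal T_0^\perp$ satisfying (4.1). Such configurations are dense and the unit sphere is compact. Therefore a unit vector $T\in\mathcal T_0^\perp$ satisfying (4.1) exists for every configuration.

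It remains to show that $T\mapsto q$ is injective on $\mathcal T_0^\perp$, since the bounds then follow from equivalence of norms. If $q\equiv0$, then $T(\tilde z,\tilde z)$ is always a multiple of $\tilde z$. By homogeneity and continuity,
$$v_iT_j(v,v)=v_jT_i(v,v)\qquad\text{for all }v,i,j.$$
Thus $v_i$ divides the quadratic polynomial $T_i(v,v)$, and all the quotients equal one linear form $2\phi$. Polarization of $T(v,v)=2\phi(v)v$ gives $T\in\mathcal T_0$. □

We shall use the following sublevel estimate [4]. If $f$ is a nonzero real polynomial of degree at most three on $\mathbb R^r$, then the fraction of the unit ball on which $|f|\le\beta\max_{\mathcal B(0,1)}|f|$ is at most $C_r\beta^{1/3}$.

**Lemma 4.2.** *Let $0<\epsilon<1$ and $0<\sigma\le1/2$, and fix at most $r+2$ points $p_j\in\mathbb R^r$. Let $\zeta$, $Z$ and the scalars $s_j$ be independent and uniformly distributed on, respectively, the unit ball of $\mathbb R^r$, the unit Frobenius ball of $\mathbb R^{r\times r}$, and $[1-\epsilon,1+\epsilon]$. If $\hat\zeta$ is a measurable function of the vectors*
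$$o_j=s_j(I+\sigma Z)(p_j-\zeta),$$
*then, for every positive integer $L$,*
$$\Pr\big(\|\hat\zeta-\zeta\|\le\sigma\exp(-L^2)\big)\le C/L,$$
*where $C$ depends only on $r$ and $\epsilon$.*

*Proof.* We may assume that $L$ is large in terms of $r$ and $\epsilon$. Take $q,H$ from Lemma 4.1, adding points if necessary, and put $\beta=L^{-3}$. Let $\Omega$ be the set of $(\zeta,Z,s)$ such that, for all $j$,
$$\|\zeta\|,\|Z\|_F\le1-\beta,\quad|s_j-1|\le\epsilon(1-\beta),\quad\|p_j-\zeta\|\ge\beta,\quad\|q(\zeta)\|\ge\beta.$$
The sublevel estimate, applied to a largest component of $q$, gives $\Pr(\Omega^c)\le C/L$.

On $\Omega$, write the vector in (4.1), at $z=\zeta$, as $t_j(\zeta)(p_j-\zeta)$. The function $t_j$ is smooth away from $p_j$, and $|t_j|\le C/\beta$ on $\Omega$. For $0<\tau\le\sigma\beta^3$, define $\Psi_\tau(\zeta,Z,s)=(\zeta',Z',s')$ by
$$\zeta'=\zeta-\tau(I+\tau H)^{-1}q,\qquad I+\sigma Z'=(I+\sigma Z)(I+\tau H),\qquad s_j'=\frac{s_j}{1+\tau t_j},$$
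where $q,H,t_j$ are evaluated at $\zeta$. Since
$$(I+\tau H)(p_j-\zeta')=(1+\tau t_j)(p_j-\zeta),$$
the map $\Psi_\tau$ preserves every $o_j$, and hence preserves $\hat\zeta$.

The changes in $\zeta$, $Z$ and $s_j$ are $O(\tau)$, $O(\tau/\sigma)$ and $O(\tau/\beta)$, all of which are $O(\beta^2)$. Thus $\Psi_\tau(\Omega)$ lies in the support of the distribution. The map $\zeta\mapsto\zeta'$ is within $O(\tau)$ of the identity in $C^1$ on the unit ball. For fixed $\zeta$, the other two maps are invertible and affine. Therefore $\Psi_\tau$ is injective, and its block triangular Jacobian has determinant
$$\det\frac{\partial\zeta'}{\partial\zeta}\ \det(I+\tau H)^r\prod_j(1+\tau t_j)^{-1}\ge\frac12 .$$
Moreover, $\beta\tau/2\le\|\zeta'-\zeta\|\le C\tau$ on $\Omega$.

Let $\mathcal E$ be the part of $\Omega$ on which $\|\hat\zeta-\zeta\|\le\sigma\exp(-L^2)$. Put $\tau_l=\sigma\beta^{3l}$ for $1\le l\le L$. For large $L$, we have $\sigma\exp(-L^2)\le\beta\tau_L/4$. On $\Psi_{\tau_l}(\mathcal E)$, the error of $\hat\zeta$ consequently lies in $[\beta\tau_l/4,\,2C\tau_l]$. These $L$ intervals are disjoint, so the sets $\Psi_{\tau_l}(\mathcal E)$ are disjoint. Each has probability at least $\Pr(\mathcal E)/2$. Hence $\Pr(\mathcal E)\le2/L$. □

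We apply this lemma at a sequence of shrinking scales.

**Theorem 4.3.** *Let $2\le r\le\min\{m,n\}$ and $0<\epsilon<1$. Put $\vartheta=\sqrt3$ if $N\le r+2$, and $\vartheta=2$ otherwise. Suppose that the factors in (1.2) at distinct sample points are independent and uniform on $[1-\epsilon,1+\epsilon]$.*

*For every method with $N$ evaluations per iteration, there are $F$ and $x^*$ satisfying Assumption 2.1 with rank $r$, starting points $z_l\to x^*$, and constants $C_l$, such that the run started at $z_l$ satisfies*

$$\operatorname{dist}(x_k,X^*)\ge\exp(-C_l\vartheta^k)\qquad\text{for all }k\ge0\tag{4.2}$$

*with probability tending to one as $l\to\infty$. With $\vartheta=2$, the conclusion also holds for exact data and every $N$.*

*Proof.* We take $F=(G,0)$, where $G$ has $r$ components and depends only on the first $r$ variables. We identify points with their first $r$ coordinates, and complete starting points by zeros.

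*Construction.* Suppose first that $N\le r+2$. Put $L_k=(k+2)^3$ and $\kappa_k=2^{-k}\kappa$, where $\kappa\le1/4$ is small. Start with $G_0(x)=x$, $A_0=I$, $z_0=0$ and $\rho_0=1$.

At stage $k$, independently draw $i_k$ uniformly from $\{1,\dots,L_k\}$ and $\zeta_k,Z_k$ as in Lemma 4.2. Set
$$R_k=2^{-i_k}\rho_k,\qquad\sigma_k=\kappa_kR_k,\qquad W_k=\kappa_kR_k^2,$$
$$z_{k+1}=z_k+W_k\zeta_k,\qquad A_{k+1}=A_k(I+\sigma_kZ_k),\qquad\rho_{k+1}=\exp(-L_k^2)\sigma_kW_k,$$
$$G_{k+1}(x)=G_k(x)+\chi\Big(\frac{x-z_k}{R_k}\Big)\big[A_{k+1}(x-z_{k+1})-A_k(x-z_k)\big].$$
Write $\mathcal B_k=\mathcal B(z_k,\rho_k)$. Then
$$\mathcal B_{k+1}\subset\mathcal B(z_k,2W_k)\subset\mathcal B(z_k,R_k/2)\subset\mathcal B(z_k,\rho_k/4).$$
By induction, $G_{k+1}(x)=A_{k+1}(x-z_{k+1})$ on $\mathcal B(z_k,R_k/2)$.

We have $\|A_k\|\le\prod_j(1+\kappa_j)\le2$. On the support of the cutoff, the bracket is $O(\kappa_kR_k^2)$ and its derivative is $O(\kappa_kR_k)$. Hence $\|G_{k+1}-G_k\|_{C^2}\le C\kappa_k$. For small $\kappa$, the limit $G$ is twice continuously differentiable and $\|\nabla G-I\|\le1/2$ everywhere. It vanishes at $x^*=\lim z_k$, so Assumption 2.1 holds with $\alpha=1/2$.

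Furthermore, $G=G_k$ outside $\mathcal B_k$, and $\|x^*-z_k\|\le\rho_k/4$. Since $\ln(1/\rho_{k+1})\le3\ln(1/\rho_k)+CL_k^2$, every realization satisfies

$$\rho_k\ge\exp(-C3^k).\tag{4.3}$$

*An auxiliary run.* Start the method at $z_l$. For $j\ge0$ and $k=l+j$, answer iterations $2j+1$ and $2j+2$ using $G_{k+1}$ in place of $G$. Use the same seed and sequence of noise factors as in the true run. Say that stage $k$ *fails* if $\mathcal B_{k+1}$ contains one of
$$x_{2j},\quad x_{2j+1},\quad\text{or the points of }Y_{2j+1}\cup Y_{2j+2}.\tag{4.4}$$

Condition on the stages before $k$, the seed, and the noise in the first $2j$ iterations, and suppose that no earlier stage has failed. Then $x_{2j}$ and $Y_{2j+1}$ are fixed, and no point of $\mathcal B_k$ has been sampled. The $L_k$ possible annuli
$$\{x:R_k/2<\|x-z_k\|<R_k\}$$
are disjoint. The chosen one therefore misses $Y_{2j+1}$ with probability at least $1-N/L_k$. Fix such a value of $R_k$.

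At points of $Y_{2j+1}$ with $\|p-z_k\|\ge R_k$, the answers do not depend on $(\zeta_k,Z_k)$. We condition on their noise factors as well. At each remaining point, the answer is
$$W_kA_k\,s(p)(I+\sigma_kZ_k)\Big(\frac{p-z_k}{W_k}-\zeta_k\Big),$$
with a fresh factor $s(p)$. Thus each point $x$ in (4.4) gives an estimator $(x-z_k)/W_k$ of $\zeta_k$ of the kind covered by Lemma 4.2. It lies in $\mathcal B_{k+1}$ with probability at most $C/L_k$. There are at most $2N+2$ such points, so stage $k$ is the first to fail with probability at most $C/L_k$.

If no stage fails, the auxiliary and true runs coincide, because $G=G_{k+1}$ outside $\mathcal B_{k+1}$. Both $x_{2j}$ and $x_{2j+1}$ are then at distance at least $3\rho_{l+j+1}/4$ from $X^*$. By (4.3), this gives (4.2).

*Choice of one function.* The probability that (4.2) fails is at most $C\sum_{k\ge l}L_k^{-1}=O((l+1)^{-2})$, which is summable in $l$. By Fubini's theorem, for almost every realization of the construction the conditional failure probabilities are summable, and hence tend to zero. Fix such a realization.

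*Arbitrary $N$.* Use the same construction with $\rho_{k+1}=\exp(-L_k^2)W_k$ and one iteration per stage. Then $\rho_k\ge\exp(-C2^k)$. At stage $k=l+j$, the points $x_j$ and $Y_{j+1}$ are chosen independently of $\zeta_k$. They meet $\mathcal B_{k+1}$ with probability at most $(N+1)\exp(-rL_k^2)$. The rest of the argument is unchanged and does not use the noise. □

For a deterministic method and a large $l$, fix an outcome satisfying (4.2) and put $s=1$ at all unsampled points. This gives the same lower bound for a fixed function $s$ in (1.2). Theorems 3.3 and 4.3, with the remark closing Section 3, establish the table in Section 1.

## 5. Rank One and Nonzero Residuals.

When $r=1$, the direction of the residual may carry only a sign, and superlinear convergence cannot be guaranteed. For one linear equation evaluated one point at a time, the exact minimax error is given in [16, Theorem H.2]. We record the elementary version for sample sets.

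**Proposition 5.1.** *Let $0<\epsilon<1$. For every deterministic method with $N$ evaluations per iteration, every starting point, and every compact interval $I_0$ of positive length, there are $z\in I_0$, $c>0$ and $s$ satisfying (1.2) such that, for $F(x)=(e_1^\top x-z,0,\dots,0)^\top$,*
$$\operatorname{dist}(x_k,X^*)\ge c\Big(\frac{\epsilon}{4N+8}\Big)^k\qquad\text{for all }k.$$

*Proof.* Given $I_k$, put $d_k=|I_k|/(4N+8)$. The middle half of $I_k$ contains a point $z_k$ at distance at least $d_k$ from the first coordinates of $x_k$ and of all points in $Y_{k+1}$. At each new sample point $y$, return $(e_1^\top y-z_k,0,\dots,0)^\top$. At old points, repeat the earlier answer. Let $I_{k+1}\subset I_k$ have center $z_k$ and length $\epsilon d_k$.

The point $z\in\bigcap_kI_k$ satisfies $|z-z_k|\le\epsilon d_k/2$ and $|e_1^\top y-z|\ge d_k/2$. Hence all answers obey (1.2). Likewise $\operatorname{dist}(x_k,X^*)\ge d_k/2$. □

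With a nonzero residual, the data need not determine the minimizer. For small residuals, the attainable accuracy is of the order of the squared residual. Let $m>n\ge2$ and $\eta>0$. Denote by $\mathcal F_\eta$ the class of twice continuously differentiable maps for which the singular values of $\nabla F$ lie in $[1/2,2]$ and $\|\nabla^2f_i\|\le1$ everywhere, and for which $\Phi$ has a minimizer $x^*$ with $\|F(x^*)\|\le\eta$.

**Proposition 5.2.** *There are $c_1,c_2,c,C>0$, depending only on $m$ and $n$, with the following properties.*

*(a) Let $F\in\mathcal F_\eta$, $\Delta\le c_2$ and $\max\{\|x-x^*\|,\eta\}\le c_1\Delta$. Apply Fit directly to $\hat F$ and repeat*
$$(B,b)=\mathrm{Fit}(x,I,\Delta),\quad x\leftarrow x-(B^\top B)^{-1}B^\top b,\quad\Delta\leftarrow\max\{\Delta^2\ln(1/\Delta),\eta/c_1\}.$$
*After finitely many iterations, $\|x-x^*\|\le C\eta^2$.*

*(b) If $\eta\le\epsilon$, two members of $\mathcal F_\eta$ whose minimizers are at least $c\eta^2$ apart can produce identical data (1.2) at every point.*

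*Proof.* (a) Put $J=\nabla F(x^*)$. The proof of Lemma 2.2 uses only that $J$ is bounded and uniformly injective and that the constant term of $v_j$ is small. Thus, for small $c_1$ and $c_2$,
$$B=\lambda J+O(\Delta),\qquad b=B(x-x^*)+\lambda F(x^*)+O(\Delta^2).$$
Since $J^\top F(x^*)=0$, the new error is $O(\Delta\eta+\Delta^2)=O(\Delta^2)$. If $c_2$ is small in terms of $c_1$, the hypotheses persist. After finitely many iterations $\Delta=\eta/c_1$, which gives the claim.

(b) Take $F(x)=(x,\eta,0,\dots,0)$, whose minimizer is $0$. Put $\psi(x)=(e_1^\top x)\chi(x/\eta)$ and $\tilde F=(1+\gamma\psi)F$. The first and second derivatives of $\psi F$ are bounded independently of $\eta$. Hence $\tilde F\in\mathcal F_\eta$ for a small constant $\gamma\in(0,1)$.

Since $|\gamma\psi|\le\epsilon$, the values of $\tilde F$ are permissible data for both problems. The gradient of $\frac12\|\tilde F\|^2$ at $0$ is $\gamma\eta^2e_1$, and its Hessian is bounded on the unit ball. Every minimizer therefore has norm at least $c\eta^2$. □

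## 6. Conclusion.

For zero-residual problems with a local error bound and rank $r\ge2$, a common noise factor raises the number of simultaneous evaluations needed for order two from $r+1$ to exactly $r+3$. With $r+1$ or $r+2$ evaluations the optimal order is $\sqrt3$, except possibly in eight cases: $N=r+1$ with $2\le r\le6$, and $N=r+2$ with $2\le r\le4$. In those cases it lies between $\sqrt2$ and $\sqrt3$; the value $\sqrt2$ is obtained by spreading each step of Algorithm A over two iterations.

The results are local and assume exact arithmetic and no error other than the common factor. The lower bounds concern twice continuously differentiable residuals. We have not determined the optimal orders for smoother residuals or for $N\le r$.

## REFERENCES

[1] R. Behling and A. Iusem, *The effect of calmness on the solution set of systems of nonlinear equations*, Math. Program., 137 (2013), pp. 155–165.

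[2] R. Brent, S. Winograd and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., 20 (1973), pp. 327–341.

[3] T. Buchanan, *The twisted cubic and camera calibration*, Comput. Vision Graphics Image Process., 42 (1988), pp. 130–132.

[4] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett., 8 (2001), pp. 233–248.

[5] C. Cartis, J. Fiala, B. Marteau and L. Roberts, *Improving the flexibility and robustness of model-based derivative-free optimization solvers*, ACM Trans. Math. Software, 45 (2019), article 32.

[6] C. Cartis and L. Roberts, *A derivative-free Gauss–Newton method*, Math. Program. Comput., 11 (2019), pp. 631–674.

[7] M. J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660, 2026.

[8] R. S. Dembo, S. C. Eisenstat and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

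[9] J. E. Dennis and H. F. Walker, *Inaccuracy in quasi-Newton methods: Local improvement theorems*, Math. Programming Stud., 22 (1984), pp. 70–85.

[10] J. Harris, *Algebraic Geometry: A First Course*, Springer, New York, 1992.

[11] R. Hartley and A. Zisserman, *Multiple View Geometry in Computer Vision*, 2nd ed., Cambridge University Press, 2004.

[12] J. J. Moré and S. M. Wild, *Benchmarking derivative-free optimization algorithms*, SIAM J. Optim., 20 (2009), pp. 172–191.

[13] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[14] H. Zhang and A. R. Conn, *On the local convergence of a derivative-free algorithm for least-squares minimization*, Comput. Optim. Appl., 51 (2012), pp. 481–507.

[15] H. Zhang, A. R. Conn and K. Scheinberg, *A derivative-free algorithm for least-squares minimization*, SIAM J. Optim., 20 (2010), pp. 3555–3576.

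[16] *Accelerated Gauss-Newton methods: Uniform optimality with inexact, sketched and stochastic linearizations*, preprint, arXiv:2612.45365.
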